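# WHEN SMOOTH STABILIZATION SURVIVES A POSITIVE SAMPLING PERIOD: A SHARP QUADRATIC MARGIN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a smooth feedback stabilize a smooth control system, with closed-loop vector field $F$. We redesign the feedback for a zero order hold so that, on compact sets and up to a small correction of the state, sampling perturbs $F$ only by a term of order $|F|^2$. Asymptotic stability is therefore retained with a positive sampling period whenever it withstands perturbations bounded by $\varepsilon|F|^2$. The conclusion is local, and semiglobal if $F$ is globally asymptotically stable. The condition is necessary if the conclusion is to hold for all plants with closed loop $F$, including plants with an uncertainty that is quadratic in the control error. The exponent 2 is also sharp for plants without uncertainty. In particular, we give a three-dimensional polynomial system that is globally stabilized by linear feedback, but is not even locally asymptotically stabilized by any zero order hold controller with a finite average sampling rate.

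**Keywords:** Sampled-Data Control, Asymptotic Stabilization, Digital Redesign, Differential Inclusions.

## 1. Introduction

A basic question of nonlinear control is whether a system that can be stabilized in continuous time can also be stabilized through a zero order hold. The general results are semiglobal and practical: faster sampling brings the state to a smaller neighborhood of the equilibrium (see [3,14]). Convergence to the equilibrium itself with a positive sampling period has been obtained under additional structure. Examples are homogeneity [5], Lyapunov or reachability conditions [8,9], and feedforward form [10]. Lin [11] asked when smooth stabilizability gives semiglobal *asymptotic* stabilizability by digital feedback, and proved that it does if the closed loop is also locally exponentially stable (see also [18]).

Karafyllis and Jiang [7] reached a class of systems that need not be exponentially stabilizable. They applied their small-gain theorem to a linear system coupled with Input-to-State Stable (ISS) inverse dynamics. Their design needs a linear bound on the loop gain, hypothesis (A3) in Section 4 of [7], which is not needed in continuous time.

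These results leave two questions open. Are such restrictions needed near the equilibrium, or would a better controller remove them? If they are needed, what is the correct one?

We answer both by measuring robustness relative to the speed of the closed loop $\dot x=F(x)$. We say that $F$ has a *margin of order* $p$ if local asymptotic stability persists under all perturbations bounded by $\varepsilon|F(x)|^p$, for some $\varepsilon>0$. Exponential stability gives a margin of order 1, and larger $p$ is a weaker requirement. We prove that:

∗ A margin of order 2 suffices for asymptotic stabilization with a positive sampling period, for every smooth plant and without any controllability assumption. The controller is explicit. It is static for periodic sampling and dynamic for unknown schedules (Theorems 3.1 and 3.2).

∗ For each $F$, this margin is necessary if all plants with closed loop $F$ are to be stabilizable, when uncertainty quadratic in the control error is admitted (Theorem 3.1).

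∗ For every $p>2$, some polynomial plant without uncertainty has a globally stabilizing linear feedback with a margin of order $p$, but cannot be asymptotically stabilized at any finite average sampling rate (Theorem 4.2).

The simplest such plant is

$$\dot z=Jz+(x^2-|z|^4)z,\qquad \dot x=u+z_1,\qquad z\in\mathbb R^2,\ x,u\in\mathbb R, \tag{1.1}$$

where $J$ is the rotation by $\pi/2$. It belongs to the class studied in [7], apart from (A3), and it is globally stabilized by $u=-z_1-x$. Thus practical stability is sometimes all that a zero order hold can deliver. We know of no earlier smoothly stabilizable example with a local obstruction that excludes every such controller.

The proofs adapt several known ideas. Redesign by expansion in the sampling period is developed in [6,12,13], and the first term of our static formula is the familiar half-period correction. Those works seek high order in the period, whereas we seek second order in $|F|$ at a fixed period. Matching a flow up to a change of coordinates goes back to Butcher's effective order [2]. The dynamic controller resembles the noise shaping of sigma-delta modulation [4]. The obstruction in (1.1) is a sign-definite quadratic drift, a mechanism known from local controllability (see [1]).

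Section 2 introduces the margins and gives examples. Section 3 states and proves the main results. Section 4 applies them to systems with ISS inverse dynamics and contains the counterexamples. Section 5 concludes, and two lemmas are proved in the Appendix.

**Notations**

∗ $|\cdot|$ is the Euclidean norm, and "smooth" means $C^\infty$.

∗ $KL$ is the usual class of comparison functions $\beta(s,t)$, increasing from zero in $s$ and decreasing to zero in $t$.

∗ $\varphi_t$ is the flow of $F$. Relations involving time derivatives hold almost everywhere.

## 2. Sampled-Data Systems and Relative Stability Margins

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is smooth and $F(0)=0$.

**Definition 2.1:** A **realization** of $F$ is a plant

$$\dot x=f(x,u)+|u-k(x)|^2d(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ |d(t)|\le\kappa, \tag{2.1}$$

where $f$ and $k$ are smooth, $k(0)=0$, $f(x,k(x))=F(x)$, $\kappa\ge0$, and $d(t)\in\mathbb R^n$ is an unknown measurable function.

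The case $\kappa=0$ is an ordinary smooth plant. If $\kappa>0$, the plant is known only to first order in the control error $u-k(x)$. In both cases the feedback $u=k(x)$ gives exactly $\dot x=F(x)$. We write

$$A_0(x)=f_x(x,k(x)),\quad B(x)=f_u(x,k(x)),\quad K(x)=Dk(x),\quad A(x)=DF(x)=A_0(x)+B(x)K(x).$$

**Definition 2.2:** A **schedule** is a sequence $0=\tau_0<\tau_1<\cdots$ tending to infinity. Its diameter is $\sup_i(\tau_{i+1}-\tau_i)$. A **sampled-data controller** is any rule that determines from $\tau_0,\dots,\tau_i$ and $x(\tau_0),\dots,x(\tau_i)$ the constant value of $u$ on $[\tau_i,\tau_{i+1})$.

The controller **stabilizes with radius** $R$, for a given family of schedules, if there is $\beta\in KL$ such that
$$|x(t)|\le\beta(|x(0)|,t),\qquad t\ge0,$$
for all $|x(0)|\le R$, all $d$, and all schedules in the family. It **locally stabilizes** if this holds for some $R>0$.

**Definition 2.3:** Let $p\ge1$. The field $F$ has a **margin of order** $p$ if there are $\varepsilon,\delta>0$ and $\beta\in KL$ such that every absolutely continuous solution of

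$$|\dot\xi-F(\xi)|\le\varepsilon|F(\xi)|^p \tag{2.2}$$

with $|\xi(0)|\le\delta$ satisfies $|\xi(t)|\le\beta(|\xi(0)|,t)$ on its interval of definition.

A margin of order $p$ implies a margin of every larger order.

**Remark 2.4:** $F$ has a margin of order $p$ if and only if there are $\varepsilon>0$ and a $C^1$ positive definite function $V$ such that

$$\nabla V\cdot F+\varepsilon|\nabla V|\,|F|^p<0 \tag{2.3}$$

on a punctured neighborhood of the origin. Sufficiency is Lyapunov's direct method. Necessity follows from the converse theorem in [17]: a locally asymptotically stable equilibrium of an upper semicontinuous differential inclusion with nonempty compact convex values has a smooth strict Lyapunov function.

**Example 2.5:** Criterion (2.3) gives a margin of order 1 for:

∗ locally exponentially stable fields, with $V$ quadratic;

∗ asymptotically stable scalar fields, with $V=x^2$;

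∗ gradient fields $F=-\nabla V$, with $V$ positive definite and $0$ an isolated critical point.

Suppose next that $F$ is asymptotically stable and homogeneous of degree $\tau\ge0$, with weights $0<r_1\le\dots\le r_n$. A homogeneous Lyapunov function [15] then gives a margin of order $(\tau+r_n)/(\tau+r_1)$. ◁

**Example 2.6:** For integers $N\ge l\ge0$, let

$$F(z)=|z|^{2l}Jz-|z|^{2N}z,\qquad z\in\mathbb R^2. \tag{2.4}$$

Near the origin $|F|$ is comparable to $|z|^{2l+1}$, and the radial velocity is $-|z|^{2N+1}$. Hence $F$ has a margin of order $p$ exactly when $p\ge(2N+1)/(2l+1)$. For instance, $|z|^2Jz-|z|^4z$ has a margin of order 2 but not of order 1. The field $Jz-|z|^2z$ has no margin of order 2. ◁

The following two lemmas are proved in the Appendix.

**Lemma 2.7:** *If $F$ has a margin of order $p$ and the origin is globally asymptotically stable for $F$, then $\delta$ in Definition 2.3 can be prescribed arbitrarily, with $\varepsilon$ and $\beta$ depending on $\delta$.*

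**Lemma 2.8:** *Fix a realization, a compact set $\Omega$ and $M\ge0$. There are $C,r_0>0$ with the following property. Let $0<r\le r_0$, $x_0\in\Omega$, $\sigma=|F(x_0)|$ and $|v|\le Mr\sigma$. Let $x$ solve (2.1) with $x(0)=x_0$ and $u\equiv k(x_0)+v$, and let*

$$\dot y=F(x_0)+A_0(x_0)y+B(x_0)v,\qquad y(0)=0. \tag{2.5}$$

*Then $x$ exists on $[0,r]$, and on this interval*

$$|\dot x|\le2\sigma,\qquad |\dot y|\le2\sigma,\qquad |\dot x-F(x_0)|\le Cr\sigma,\qquad |\dot x-\dot y|\le Cr^2\sigma^2. \tag{2.6}$$

## 3. A Quadratic Margin Theorem

Our main result is the following characterization.

**Theorem 3.1:** *The following statements are equivalent.*

**(a)** *$F$ has a margin of order 2.*

**(b)** *For every realization of $F$ and every sufficiently small $r>0$, a smooth static feedback locally stabilizes the plant for the schedule $\tau_i=ir$.*

**(c)** *For every realization of $F$ and every sufficiently small $r>0$, one dynamic controller with $nm$ states locally stabilizes the plant for all schedules of diameter at most $r$.*

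**(d)** *For some $r>0$, some sampled-data controller locally stabilizes, for the schedule $\tau_i=ir$, the realization*

$$\dot x=F(x)+|u-x|^2d(t),\qquad u\in\mathbb R^n,\ |d(t)|\le1. \tag{3.1}$$

*If these statements hold and the origin is globally asymptotically stable for $F$, then any prescribed radius $R$ is achieved in (b) and (c) for all sufficiently small $r$.*

Sufficiency follows from an approximation theorem that assumes no stability property.

**Theorem 3.2:** *Fix a realization of $F$ and a closed ball $\Omega$ centered at the origin. There are $C,r_0>0$ such that for every $r\in(0,r_0]$ there exist*

**(i)** *a smooth static feedback $k_r$, used with the schedule $\tau_i=ir$,*

**(ii)** *a dynamic controller with $nm$ states, used with any schedule of diameter at most $r$,*

*each having the following property. If $x(\tau_0),\dots,x(\tau_j)\in\Omega$, then the solution exists on $[0,\tau_{j+1}]$. On this interval there is an absolutely continuous curve $\xi$, within distance 1 of $\Omega$, such that*

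$$|x-\xi|\le Cr^2|F(\xi)|,\qquad |\dot\xi-F(\xi)|\le Cr^2|F(\xi)|^2. \tag{3.2}$$

**Remark 3.3:**

**(a)** Both controllers evaluate only $k$, $F$ and the Jacobians $A_0,B,K$ at the sampled state. The dynamic controller uses the lengths of past sampling intervals, but does not know the next sampling time.

**(b)** Theorem 3.1 identifies the closed loops for which *every* realization is stabilizable. A particular realization may be stabilizable even if $F$ has no margin of order 2, for example through a different continuous-time design.

**(c)** For plain emulation, $u=k(x(\tau_i))$, Lemma 2.8 with $v=0$ gives $|\dot x-F(x)|\le Cr|F(x)|$. So emulation works under a margin of order 1. Example 3.4 shows that no larger order suffices for emulation.

**Proof of Theorems 3.1 and 3.2:** There are four steps. Steps 1 and 2 construct the two controllers of Theorem 3.2. Step 3 shows that (a) implies (b) and (c), each of which trivially implies (d). Step 4 shows that (d) implies (a).

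In Steps 1 and 2, the constants in $O(\cdot)$ depend only on the realization and on $\Omega$, and $r$ is small in terms of the same data.

<u>Step 1:</u> *The static feedback.*

Define the functions

$$E(b)=\frac{e^b-1}{b},\qquad \psi(b)=\frac{E'(b)}{E(b)}=\frac1{1-e^{-b}}-\frac1b,$$

$$\gamma(a,b)=\frac{1}{e^b-e^a}\left(E(a)\psi(b)-\frac{E(b)-E(a)}{b-a}\right). \tag{3.3}$$

The bracket in (3.3) is holomorphic near $(0,0)$, and it vanishes on $a=b$ by the choice of $\psi$. Since $(e^b-e^a)/(b-a)$ does not vanish near $(0,0)$, the function $\gamma$ is holomorphic there.

For a power series $g=\sum g_{jl}a^jb^l$ and a matrix $X$, put
$$g\langle X\rangle=\sum g_{jl}(rA_0)^jX(rA)^l.$$
Left and right multiplications commute, so $(g_1g_2)\langle X\rangle=g_1\langle g_2\langle X\rangle\rangle$. On a fixed bounded neighborhood of $\Omega$, define the smooth functions of $x$

$$L=rK\psi(rA),\qquad N=r^2\gamma\langle BK\rangle,\qquad G=(I+AN)^{-1}F,$$

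and set

$$k_r(x)=k(x)+(L-KN)G,\qquad \Theta(x)=x-NG. \tag{3.4}$$

Cut off the correction to $k$ smoothly outside $\Omega$. Since $\psi(0)=1/2$, we have $k_r=k+\frac r2KF+O(r^2|F|)$ on $\Omega$. Both $N$ and its derivative are $O(r^2)$.

We have $(b-a)\langle I\rangle=rBK$. Hence the divided difference in (3.3), applied to $rBK$, equals $E(rA)-E(rA_0)$. Multiplying (3.3) by $e^b-e^a$ and applying the result to $r^2BK$ gives the exact identity

$$e^{rA_0}N+rE(rA_0)(I+BL)=Ne^{rA}+rE(rA). \tag{3.5}$$

Consider one sampling interval, shifted to $[0,r]$, with $x(0)=x_0\in\Omega$ and $x(r)=x_1$. Let $\sigma=|F(x_0)|$. Functions written without an argument are evaluated at $x_0$. Lemma 2.8 applies with $v=(L-KN)G$.

Since $F=(I+AN)G$, we have $F+Bv=(I+BL+A_0N)G$. By (2.5) and (3.5),

$$y(r)=rE(rA_0)(F+Bv)=\big(rE(rA)+Ne^{rA}-N\big)G. \tag{3.6}$$

Moreover, $x_1=x_0+y(r)+O(r^3\sigma^2)$ by (2.6). Taylor's formula and $rAE(rA)=e^{rA}-I$ give

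$$F(x_1)=F+Ay(r)+O(r^2\sigma^2)=(I+AN)e^{rA}G+O(r^2\sigma^2).$$

The matrices $N$ and $AN$ change by $O(r^3\sigma)$ between $x_0$ and $x_1$. Therefore $N(x_1)G(x_1)=Ne^{rA}G+O(r^3\sigma^2)$. With $\xi_0=\Theta(x_0)$, equation (3.6) yields

$$\Theta(x_1)=\xi_0+rE(rA)G+O(r^3\sigma^2). \tag{3.7}$$

Now compare this with the flow. For $s\in[0,r]$ we have $\varphi_s(\xi_0)-x_0=O(r\sigma)$. Since $F+A(\xi_0-x_0)=G$,

$$\frac{d}{ds}\varphi_s(\xi_0)=G+A(\varphi_s(\xi_0)-\xi_0)+O(r^2\sigma^2).$$

So $\varphi_r(\xi_0)$ also has the expansion (3.7), and $\Theta(x_1)-\varphi_r(\xi_0)=O(r^3\sigma^2)$. Define

$$\xi(s)=\varphi_s(\xi_0)+\frac sr\big(\Theta(x_1)-\varphi_r(\xi_0)\big).$$

Then $\dot\xi-F(\xi)=O(r^2\sigma^2)$. Both $x(s)$ and $\xi(s)$ equal $x_0+sF(x_0)+O(r^2\sigma)$. In particular $|F(\xi(s))|\ge\sigma/2$, and (3.2) follows. The pieces of $\xi$ join continuously, because $\xi(\tau_i)=\Theta(x(\tau_i))$.

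<u>Step 2:</u> *The dynamic controller.*

The controller state is $w=(w_1,\dots,w_n)\in(\mathbb R^m)^n$, with $w(0)=0$. Define linear maps

$$Sw=(0,w_1,\dots,w_{n-1}),\qquad \iota e=(e,0,\dots,0),\qquad cw=\sum_{j=1}^n\binom njw_j.$$

All eigenvalues of $H=S-\iota c$ equal $-1$. Fix an inner product, with norm $\|\cdot\|$, for which $\langle w,Hw\rangle\le-\frac12\|w\|^2$. Using induced norms, put

$$\Lambda=1+\|S\|+\|\iota c\|,\qquad \mu=32\Lambda^2r,\qquad M=1+16\max_{x\in\Omega}\|\iota K(x)\|.$$

Let $\lambda^n+\sum_{j<n}a_j(x)\lambda^j$ be the characteristic polynomial of $A(x)$. On $[\tau_i,\tau_{i+1})$, with $x_i=x(\tau_i)$, apply

$$u=k(x_i)+v,\qquad v=-cw(\tau_i). \tag{3.8}$$

Let $y$ solve (2.5) with base point $x_i$ and $y(\tau_i)=0$. Continue $w$ by

$$\mu\dot w_j=w_{j-1}-\mu^{n+1-j}a_{j-1}(x_i)w_n,\quad j=1,\dots,n,\qquad w_0:=v-K(x_i)y. \tag{3.9}$$

These are linear equations with constant coefficients. Thus $w(\tau_{i+1})$ is computed from $x_i$, $w(\tau_i)$ and the elapsed time by a matrix exponential.

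We first prove by induction that

$$\|w(t)\|\le Mr|F(x(t))|. \tag{3.10}$$

Assume this at $\tau_i$, and put $\sigma=|F(x_i)|$ and $Q=Mr\sigma$. If $\sigma=0$, then $x$ stays constant and $w=0$, so let $\sigma>0$. Lemma 2.8 applies, since $|v|\le\|c\|Mr\sigma$. Functions without an argument are now evaluated at $x_i$. Equation (3.9) reads

$$\mu\dot w=Sw-\iota cw(\tau_i)-\iota Ky+\Delta w,$$

where $\|\Delta\|=O(r)$. We take $r$ so small that $\|\Delta\|\le1/32$. By (2.6), $\|\iota Ky\|\le Q/8$.

As long as $\|w\|\le2Q$, we have $\mu\|\dot w\|\le2\Lambda Q$, and so $\|w-w(\tau_i)\|\le Q/(16\Lambda)$. These bounds therefore hold on the whole interval. Consequently

$$\|\mu\dot w-Hw\|\le\frac Q{16}+\frac Q8+\frac Q{16}=\frac Q4.$$

With $s=t-\tau_i\le r\le\mu$, this gives

$$\|w(t)\|\le\frac Q2\left(1+e^{-s/(2\mu)}\right)\le Q\left(1-\frac s{8\mu}\right).$$

On the other hand, (2.6) gives $|F(x(t))|\ge\sigma(1-C_1s)$ with $C_1$ independent of $r$. Hence (3.10) holds up to $\tau_{i+1}$ once $8\mu C_1\le1$.

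Next define

$$T(x)w=\sum_{j=1}^n\mu^jA(x)^{j-1}B(x)w_j,\qquad \xi(t)=x(t)-T(x(t))w(t).$$

The curve $\xi$ is absolutely continuous. By (3.9) and the Cayley–Hamilton theorem,

$$T\dot w=ATw+B(v-Ky).$$

Equation (2.5) can be written as $\dot y=F+Ay+B(v-Ky)$. So the curve $\eta=y-Tw$ satisfies exactly

$$\dot\eta=F+A\eta. \tag{3.11}$$

Both $T(x)$ and its derivative are $O(r)$. Also, $w$ and $x-x_i$ are $O(r\sigma)$, while $\dot w$ and $\dot x$ are $O(\sigma)$. Using (2.6), we obtain

$$\dot\xi-\dot\eta=(\dot x-\dot y)-\big(T(x)-T(x_i)\big)\dot w-\big(DT(x)\dot x\big)w=O(r^2\sigma^2),$$

$$\xi-x_i-\eta=O(r^3\sigma^2),\qquad \eta=O(r\sigma).$$

By Taylor's formula, $F(\xi)=F+A\eta+O(r^2\sigma^2)$. Together with (3.11), this gives $\dot\xi-F(\xi)=O(r^2\sigma^2)$. Finally, $x-\xi=O(r^2\sigma)$ and $|F(\xi)|\ge\sigma/2$. This proves (3.2), and with it Theorem 3.2.

<u>Step 3:</u> *Sufficiency.*

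Let $\varepsilon,\delta,\beta$ be as in Definition 2.3 with $p=2$, and put $R=\delta/2$. In the globally asymptotically stable case, $R$ is arbitrary by Lemma 2.7.

Apply Theorem 3.2 to the ball $\Omega$ of radius $R+2\beta(2R,0)$. On bounded sets $|F(\xi)|$ is at most a constant times $|\xi|$. So for small $r$, the curve $\xi$ solves (2.2) and satisfies $|x-\xi|\le|\xi|/2$.

Let $|x(0)|\le R$. As long as the samples lie in $\Omega$,

$$|x(t)|\le2|\xi(t)|\le2\beta(2|x(0)|,t).$$

This bound places the next sample in $\Omega$, so it holds for all $t\ge0$. By (3.10), the controller state also tends to zero. This proves (b), (c) and the last assertion of Theorem 3.1.

<u>Step 4:</u> *Necessity.*

Fix the period $r$ and the controller in (d). We show that, for small $\varepsilon$, the disturbance in (3.1) can reproduce at the sampling times every small solution of (2.2) with $p=2$.

Work in a ball around the origin on which $|F|\le1$ and $F$ has Lipschitz constant $L_F$. There is $\delta_0>0$ such that all curves below remain in this ball when $|x_0|\le\delta_0$ and $\varepsilon\le1$. Constants $C$ now depend only on $L_F$ and $r$.

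Let $\xi$ solve (2.2) on $[0,r]$ with $\xi(0)=x_0$. Let $\sigma=|F(x_0)|$, and let $u\in\mathbb R^n$ be any constant input. Since $|\dot\xi|\le2|F(\xi)|$,

$$|\xi(s)|\le e^{2L_Fr}|x_0|,\qquad |F(\xi(s))|\le e^{2L_Fr}\sigma. \tag{3.12}$$

If $\sigma=0$, then $\xi$ is constant and we take $d=0$. Otherwise consider the two trajectories $P_0(s)=\varphi_s(x_0)$ and $P_1(s)=\varphi_{s-r}(\xi(r))$. Gronwall's inequality gives $|P_1-P_0|\le C\varepsilon\sigma^2$ on $[0,r]$.

Choose $h\in(0,r]$ with $e^{L_Fh}\le3/2$. On $[0,h]$ we have $|\dot P_0-F(x_0)|\le\sigma/2$. Thus the arcs $P_0([0,h/4])$ and $P_0([3h/4,h])$ are at distance at least $h\sigma/4$ from each other. On one of these two time intervals, which we call $I$, we must have $|u-P_0(s)|\ge h\sigma/8$.

Let $\vartheta$ equal 0 before $I$, equal 1 after $I$, and be affine on $I$. Put
$$x=(1-\vartheta)P_0+\vartheta P_1.$$
Then $x(0)=x_0$, $x(r)=\xi(r)$, and $\dot x=F(x)$ outside $I$. On $I$, for $\varepsilon$ small independently of $x_0$ and $u$,

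$$|\dot x-F(x)|\le C\varepsilon\sigma^2\le(h\sigma/16)^2\le|u-x|^2.$$

Hence $x$ solves (3.1) for an admissible $d$.

Let $\beta$ and $R$ belong to the stabilizing controller. Take $|\xi(0)|\le R$ so small that $\beta(|\xi(0)|,0)\le\delta_0$. Repeat the construction on successive periods, each time with the input chosen by the controller. The stability bound keeps the samples in the $\delta_0$-ball, so $\xi(ir)=x(ir)$ for all $i$ in question. By (3.12),

$$|\xi(t)|\le e^{2L_Fr}\beta\big(|\xi(0)|,\max\{t-r,0\}\big).$$

This is (a). The proof is complete. ◁

**Example 3.4:** Let $F$ be the field (2.4) with $l\ge2$ and $N=l+2$. It has a margin of order $1+4/(2l+1)$, which is less than 2 and tends to 1 as $l\to\infty$. Consider the realization

$$\dot z=F(z)+\big(|z|^2-u\cdot(z+Jz)\big)z,\qquad u\in\mathbb R^2,\quad k(z)=z.$$

Its linearization at the origin is zero.

Apply emulation with any fixed period $r$. In polar coordinates $(\rho,\theta)$, with $\Delta=\theta-\theta(\tau_i)$ and $\rho_i=\rho(\tau_i)$,

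$$\dot\theta=\rho^{2l},\qquad \dot\rho/\rho=\rho(\rho-\rho_i\cos\Delta)+\rho\rho_i\sin\Delta-\rho^{2l+4}.$$

As $\rho_i\to0$, we have $\Delta=(t-\tau_i)\rho_i^{2l}(1+o(1))$. Gronwall's inequality then gives $\rho-\rho_i=O(\rho_i^{2l+3})$. Therefore

$$\ln(\rho_{i+1}/\rho_i)=\tfrac12r^2\rho_i^{2l+2}(1+o(1))>0.$$

Emulation makes the origin repelling for every $r>0$. In contrast, the feedback (3.4) stabilizes with any prescribed radius when $r$ is small. ◁

## 4. Application to Systems with ISS Inverse Dynamics

Consider the smooth, time-invariant, disturbance-free case of the system studied in [7]:

$$\dot z=q(z,x),\qquad \dot x=\bar Ax+\bar B\big(u+g(z)\big). \tag{4.1}$$

Here $q(0,0)=0$, $g(0)=0$, the pair $(\bar A,\bar B)$ is controllable, and the $z$-subsystem is ISS from the input $x$. Its zero dynamics are $q_0(z)=q(z,0)$.

**Corollary 4.1:** *Suppose that $q_0$ has a margin of order 2. For every $R>0$ and all sufficiently small $r>0$, system (4.1) is stabilized with radius $R$ by sampled feedback of the full state $(z,x)$. The feedback can be static for the period $r$, or dynamic for all schedules of diameter at most $r$.*

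No condition on the gains is imposed. The corollary does not contain the result of [7], which is global, allows uncertainty, and measures only $x$.

**Proof:** Let $L_0$ be a Lipschitz constant of $q_0$ near the origin. Choose $\bar K$ and an inner product, with norm $\|\cdot\|$, such that
$$\langle x,(\bar A+\bar B\bar K)x\rangle\le-(4L_0+3)\|x\|^2.$$
The feedback $u=\bar Kx-g(z)$ produces a globally asymptotically stable cascade [16]. By Theorem 3.1, it suffices to show that its vector field $F$ has a margin of order 2.

Put $\sigma=|q_0(z)|$. Near the origin, $|F|^2\le C(\sigma^2+\|x\|^2)$. So there is $C_0$ such that solutions of (2.2), with $p=2$ and $\varepsilon\le1$, satisfy near the origin

$$\frac d{dt}\|x\|\le-(4L_0+2)\|x\|+C_0\varepsilon\sigma^2,\qquad |\dot z-q_0(z)|\le C_0(\|x\|+\varepsilon\sigma^2).$$

Shrink the neighborhood so that $C_0\sigma\le1$ and $2L_0C_0^2\sigma\le1$. Then
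$$\Big|\frac d{dt}\sigma^2\Big|\le4L_0\sigma^2+2L_0C_0\sigma\|x\|.$$
Hence $\zeta=\|x\|-C_0\varepsilon\sigma^2$ satisfies $\dot\zeta\le-(4L_0+1)\zeta$. It follows that

$$\|x\|\le\|x(0)\|e^{-t}+C_0\varepsilon\sigma^2,\qquad |\dot z-q_0(z)|\le C_0(C_0+1)\varepsilon\sigma^2+C_0\|x(0)\|e^{-t}. \tag{4.2}$$

Let $V$ satisfy (2.3) for $q_0$ with $p=2$. For small $\varepsilon$ we obtain $\dot V\le-W(z)+C\|x(0)\|e^{-t}$, with $W$ continuous and positive definite. Thus $Y=V(z)+2C\|x(0)\|e^{-t}$ satisfies
$$\dot Y\le-W(z)-C\|x(0)\|e^{-t}\le-\alpha(Y)$$
for a continuous positive definite $\alpha$. The comparison principle and (4.2) show that small solutions remain in the neighborhood and obey a $KL$ bound. ◁

We now show that the exponent 2 cannot be increased, even within the class (4.1). Call an input *piecewise constant* if it is constant between the points of a locally finite set of switching times. Its **average sampling rate** is

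$$\nu=\liminf_{T\to\infty}\frac{\#\{\text{switching times in }[0,T]\}}{T}.$$

Both the values and the switching times may be chosen with full knowledge of the plant and its initial state.

**Theorem 4.2:** *For an integer $l\ge0$, consider*

$$\dot z=|z|^{2l}Jz+\big(x^2-|z|^{4l+4}\big)z,\qquad \dot x=u+z_1,\qquad z\in\mathbb R^2,\ x,u\in\mathbb R. \tag{4.3}$$

**(a)** *The $z$-subsystem is ISS from $x$, and $u=-z_1-x$ globally asymptotically stabilizes the origin. The closed loop and the zero dynamics both have a margin of order $2+3/(2l+1)$.*

**(b)** *For every piecewise constant input with $\nu<\infty$ and every initial state with $z(0)\ne0$,*

$$\limsup_{t\to\infty}|z(t)|\ge\frac{2^{-2l-20}}{(1+\nu)^2}. \tag{4.4}$$

**Proof:** Put $a=4l+2$. In polar coordinates,

$$\dot\theta=\rho^{2l},\qquad \dot\rho=(x^2-\rho^{a+2})\rho. \tag{4.5}$$

(a) If $\rho^{a+2}\ge2x^2$, then $\dot\rho\le-\rho^{a+3}/2$. So the $z$-subsystem is ISS. The feedback gives $\dot x=-x$, and global asymptotic stability follows.

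Let $p=(4l+5)/(2l+1)$ and $V=(\rho^2+x^2)/2$. Near the origin,

$$\nabla V\cdot F\le-\tfrac12x^2-\rho^{4l+6},\qquad |F|\le2(|x|+\rho^{2l+1}).$$

Since $p>2$,

$$|\nabla V||F|^p\le C(|x|+\rho)(|x|^p+\rho^{4l+5})\le C'(x^2+\rho^{4l+6}).$$

Thus (2.3) holds for small $\varepsilon$. The assertion about the zero dynamics is Example 2.6.

(b) Solutions exist for all time, because $\rho(t)\le1+\rho(0)+\sup_{s\le t}|x(s)|$. By (4.5), $\rho$ stays positive.

Let $\delta$ be the right side of (4.4), and suppose that (4.4) fails. After a shift of time, $\rho(t)\le\delta$ for all $t\ge0$. Note that $a\delta^2\le1/8$.

*The state $x$ is small on average.* The function $W=\rho^{-a}\ge1$ satisfies $\dot W=a\rho^2-ax^2W$. Hence

$$W(T)+a\int_0^Tx^2W\,dt\le W(0)+a\delta^2T. \tag{4.6}$$

*The angle cannot linger near the $z_1$-axis.* The function $Z=\rho^{-2l}\sin2\theta$ satisfies $|Z|\le W$ and
$$\dot Z=2\cos2\theta-2l(x^2-\rho^{a+2})Z.$$
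Integrating and using (4.6) gives $\left|\int_0^T\cos2\theta\,dt\right|\le a\delta^2T+O(1)$. Therefore

$$\frac1T\int_0^T\sin^2\theta\,dt\ge\frac7{16}-o(1). \tag{4.7}$$

*Selection of an interval.* Divide the time axis into cells of length $h=1/(16(1+\nu))$. Let $T\to\infty$ along multiples of $h$ that realize the lower limit defining $\nu$. Up to errors $o(1)$, the cells in $[0,T]$ have the following proportions:

∗ At least $1/4$ contain a time at which $|\sin\theta|\ge1/2$, by (4.7).

∗ At most $1/16$ contain a switching time in their interior.

∗ At most $1/16$ have $\int x^2W\,dt>16\delta^2h$, by (4.6).

So some cell $I$ has the first property and neither of the other two.

Since $|\dot\theta|\le1$ and $h\le1/16$, the function $\sin\theta$ has constant sign on $I$, with $|\sin\theta|\ge1/4$. By (4.5), $\ln\rho$ varies on $I$ by at most $16\delta^2h+h\le1/8$. Writing $\rho_0=\max_I\rho$, we therefore have

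$$\rho\ge\rho_0/2\ \text{ on } I,\qquad \int_Ix^2\,dt\le16\delta^2h\rho_0^a. \tag{4.8}$$

*A constant input cannot keep $x$ this small.* In the interior of $I$,

$$\ddot x=\dot z_1=-\rho^{a/2}\sin\theta+(x^2-\rho^{a+2})z_1. \tag{4.9}$$

Let $s\in[0,1]$ be the normalized time on $I$, and let $\chi=s^2(1-s)^2$. Then $0\le\chi\le1$, $\int_I\chi\,dt=h/30$ and $|\ddot\chi|\le2/h^2$.

Multiply (4.9) by $\chi$ and integrate by parts twice. The boundary terms vanish. By (4.8) and the Cauchy–Schwarz inequality,

$$\frac h{120}\Big(\frac{\rho_0}2\Big)^{a/2}\le\frac{8\delta}{h}\rho_0^{a/2}+16\delta^2h\rho_0^{a+1}+h\rho_0^{a+3}.$$

Dividing by $h\rho_0^{a/2}$ gives

$$\frac{2^{-2l}}{240}\le\frac{8\delta}{h^2}+17\delta^2\le\frac{9\delta}{h^2}=\frac{9\cdot2^{-2l}}{4096},$$

which is false. The proof is complete. ◁

**Remark 4.3:**

**(a)** System (4.3) satisfies hypotheses (A1) and (A2) of Section 4 of [7], with gains $\gamma_1(s)=(2s^2)^{1/(4l+4)}$ and $\gamma_2(s)=s$. So (A3) cannot simply be dropped, even with an exact model, full state measurement and a freely chosen schedule of finite rate.

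**(b)** Polynomial holds of higher order do not rescue system (1.1). Suppose that $u$ is piecewise polynomial of degree less than an odd integer $j$, that $\nu<\infty$, and that $z(0)\neq0$ but $z(t)\to0$. The selection of $I$ then works for arbitrarily small $\delta$. On $I$ we have $\rho=\rho_0(1+O(\delta^2))$ and $\dot\theta=1$. With $\chi=(s(1-s))^{j+1}$ we have $\int_I\chi^{(j)}u\,dt=0$, so

$$-\int_I\chi^{(j+1)}x\,dt=\int_I\chi^{(j)}\rho\cos\theta\,dt=\pm\rho_0\int_I\chi\sin\theta\,dt+O(\delta^2\rho_0).$$

The left side is $O(\delta\rho_0)$ by (4.8), a contradiction for small $\delta$.

**(c)** If the plant need not be affine in the input, two states are enough. Consider
$$\dot z=Jz+\big((u-z_1)^2-|z|^4\big)z,$$
which is globally stabilized by $u=z_1$. Put $x=u-z_1$. Then (4.5)–(4.8) are unchanged, and $\dot x=-\dot z_1$ on $I$. One integration by parts in place of two again excludes $z(t)\to0$. Dimension two is minimal, by Example 2.5 and Theorem 3.1.

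## 5. Conclusions

Stabilizability by smooth feedback does not imply asymptotic stabilizability through a zero order hold with a positive sampling period. The part of the sampling error that is linear in the closed-loop speed can always be removed by redesign, also under unknown schedules. The quadratic part cannot be removed in general.

A margin of order 2 is accordingly the exact condition on a closed loop under which all its realizations (2.1) can be stabilized. Its exponent is sharp already for three-dimensional polynomial plants without uncertainty. A criterion for an individual plant, and a version of the redesign that measures only part of the state, remain open.

## References

[1] K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input systems", *J. Differential Equations*, 264, 2018.

[2] J. C. Butcher, "The effective order of Runge–Kutta methods", in *Lecture Notes in Mathematics* 109, Springer, 1969.

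[3] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization", *IEEE Trans. Automat. Control*, 42, 1997.

[4] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order", *Ann. of Math.*, 158, 2003.

[5] L. Grüne, "Homogeneous state feedback stabilization of homogeneous systems", *SIAM J. Control Optim.*, 38, 2000.

[6] L. Grüne, K. Worthmann and D. Nešić, "Continuous-time controller redesign for digital implementation: a trajectory based approach", *Automatica*, 44, 2008.

[7] I. Karafyllis and Z.-P. Jiang, "A small-gain theorem for a wide class of feedback systems with control applications", *SIAM J. Control Optim.*, 46, 2007; arXiv:math/0612210.

[8] I. Karafyllis and C. Kravaris, "Global stability results for systems under sampled-data control", arXiv:math/0612233.

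[9] I. Karafyllis and C. Kravaris, "Robust global stabilizability by means of sampled-data control with positive sampling rate", arXiv:0711.3072.

[10] I. Karafyllis and M. Krstic, "Global stabilization of feedforward systems under perturbations in sampling schedule", arXiv:1104.3131.

[11] W. Lin, "When is a nonlinear system semiglobally asymptotically stabilizable by digital feedback?", *IEEE Trans. Automat. Control*, 65, 2020.

[12] S. Monaco and D. Normand-Cyrot, "Issues on nonlinear digital control", *European J. Control*, 7, 2001.

[13] D. Nešić and L. Grüne, "Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation", *Automatica*, 41, 2005.

[14] D. Nešić, A. R. Teel and P. V. Kokotović, "Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations", *Systems Control Lett.*, 38, 1999.

[15] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field", *Systems Control Lett.*, 19, 1992.

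[16] E. D. Sontag, "Smooth stabilization implies coprime factorization", *IEEE Trans. Automat. Control*, 34, 1989.

[17] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions", *ESAIM Control Optim. Calc. Var.*, 5, 2000.

[18] A. J. Vallarella and H. Haimovich, "On the stability of nonlinear sampled-data systems and their continuous-time limits", arXiv:2202.10549.

## Appendix

**Proof of Lemma 2.7:** Let $\varepsilon_0,\delta_0,\beta_0$ be given by Definition 2.3, and let $\delta>0$. By global asymptotic stability there is $T$ such that $|\varphi_T(x)|\le\delta_0/2$ for all $|x|\le\delta$.

The trajectories starting in this ball fill a compact set during $[0,T]$. On its unit neighborhood, $F$ is bounded and Lipschitz. By Gronwall's inequality, for small $\varepsilon\le\varepsilon_0$, every solution of (2.2) with $|\xi(0)|\le\delta$ stays within $\min\{1,\delta_0/2\}$ of $\varphi_t(\xi(0))$ on $[0,T]$.

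In particular, $|\xi(T)|\le\delta_0$, and $|\dot\xi|\le C|\xi|$ on $[0,T]$. Hence

$$|\xi(t)|\le e^{CT}|\xi(0)|\quad(t\le T),\qquad |\xi(t)|\le\beta_0\big(e^{CT}|\xi(0)|,t-T\big)\quad(t\ge T).$$

Both bounds are dominated by a single $KL$ function. ◁

**Proof of Lemma 2.8:** If $\sigma=0$, then $v=0$, $x\equiv x_0$ and $y\equiv0$. Let $\sigma>0$ and $r\le1$.

As long as $|x-x_0|\le2r\sigma$, the pair $(x,u)$ lies in a fixed compact set and $u-k(x)=O(r\sigma)$. Taylor's formula gives

$$\dot x=F(x_0)+A_0(x_0)(x-x_0)+B(x_0)v+O(r^2\sigma^2)=F(x_0)+O(r\sigma), \tag{A1}$$

where we used that $\sigma$ is bounded on $\Omega$. For small $r$ this implies $|\dot x|\le3\sigma/2$. So the solution exists, and (A1) holds, on all of $[0,r]$. The same argument gives $|\dot y|\le2\sigma$.

Subtracting (2.5) from (A1), the error $e=x-x_0-y$ satisfies
$$\dot e=A_0(x_0)e+O(r^2\sigma^2),\qquad e(0)=0.$$
Gronwall's inequality gives $e=O(r^3\sigma^2)$, and hence $\dot e=O(r^2\sigma^2)$. ◁
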